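# DYNAMIC TREATMENT ALLOCATION WITH A PATIENT PLANNER: MINIMAX REGRET FOR EVERY DISCOUNT RATE AND FORECAST DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many programs treat a stream of applicants out of a budget that is replenished indefinitely. Adusumilli, Geiecke and Schilter (2019) show that a policy for such a program can be learned from $n$ observations with regret of order $\sqrt{v/n}$, where $v$ is the VC index of the policy class, provided the discount rate $\beta$ exceeds a threshold. We remove this proviso and determine the minimax regret. It depends on how the planner's beliefs are spread over forecasts of revenue or demand. For every distribution over an ordered family of forecasts, we give a formula for the minimax regret that is exact up to constants free of $n$, $v$ and the distribution, uniformly as $\beta\to0$. Empirical welfare maximization attains it. If the forecasts have a bounded density, the rate is $\sqrt{v/n}$, however patient the planner and however unstable the budget. In general this rate holds if and only if an explicit integral converges. With a single forecast it holds exactly when $\beta$ exceeds the rate $L$ at which budget paths can separate, and for $\beta<L$ the minimax rate is $(v/n)^{\beta/(2L)}$.

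## 1. Introduction

Suppose that a training program is meant to run indefinitely. Applicants turn up one at a time, revenue flows in, and each admission draws down the budget. A planner must choose, from a given class, a rule that admits applicants on the basis of their covariates, the budget and the season. She learns about the applicants from a past study of size $n$. Her estimate of what each rule costs is therefore slightly wrong, and the error has unlimited time to accumulate.

Adusumilli, Geiecke and Schilter (2019), henceforth AGS, propose maximizing the value computed from a sample version of the dynamics. Their main result (Theorem 2) bounds the regret by a multiple of $\sqrt{v/n}$, and their Corollary 1 extends the bound to welfare averaged over forecasts. Under the periodic and periodic Neumann boundary conditions, which describe programs with no end date, both results need the discount rate to exceed a threshold $\beta_0$. The following examples show what this leaves open.

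**Example 1.1. (Endowment)** A foundation pays for treatment out of the interest on its capital, and discounts future beneficiaries at less than the interest rate. Small overspending then compounds faster than it is discounted.

**Example 1.2. (Uncertain revenue or demand)** A patient agency does not know the long-run level of its revenue, or of the number of applicants, and holds a continuous prior over that level.

**Example 1.3. (Forecast ensembles)** The same agency averages over finitely many scenarios, and would like to know whether their number matters for learning.

We determine the minimax regret for a class of problems covering all three examples. Theorem 1 bounds the regret of the AGS estimator at every discount rate. The bound involves an explicit measure of how concentrated the forecast distribution $P$ is. Theorem 2 gives a matching lower bound for each $P$ and for every way of selecting a policy.

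In Example 1.2 no threshold is needed, and the rate is $\sqrt{v/n}$ for all $\beta>0$. With a single forecast the threshold is exactly $L$, the one-sided Lipschitz constant of the budget dynamics. With $Q\le\sqrt{n/v}$ equally spaced scenarios and $\beta<L$, the rate is $Q^{\beta/L-1}(v/n)^{\beta/(2L)}$.

Forecasts matter because the budget is a scalar, so paths under ordered forecasts cannot cross. An estimation error can be amplified exponentially along any one path, but there is no room for this to happen along many paths at once.

The static theory of treatment choice goes back to Manski (2004). Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish the $\sqrt{v/n}$ rate there, and Sun (2021) and Sakaguchi (2025) study constraints on expected cost. Closer to our setting, Hu, Li and Wager (2025) bound long-run average regret when treatment moves a shared system state. They assume finitely many states and uniform mixing. Our dynamics need not mix at all.

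A second related literature concerns the sensitivity of value functions. The Hölder exponent $\beta/L$ for dependence on the initial state is classical (Bardi and Capuzzo-Dolcetta, 1997). Harder and Peitz (2024) obtain the sharp modulus, and our upper bound for a single forecast rests on the same Grönwall calculation. They also show that adding fresh Gaussian noise at every step makes the value differentiable. We add no noise: the forecast is drawn once, and its law is arbitrary. Lipschitz versions of the simulation lemma of Kearns and Singh (2002) impose a discrete-time analogue of $\beta>L$ (Asadi, Misra and Littman, 2018; Timor *et al*, 2026).

Our device of exchanging a perturbation for a shift in a monotone random parameter is in the spirit of Wegner's (1981) estimate for random operators. To our knowledge, the dependence of regret on the forecast distribution, and the construction showing that it is exact, are new.

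## 2. An illustrative example: Spending from an endowment

Individuals arrive at rate 1, and treatment has cost 1 and known benefit 1. The policy treats everyone who is eligible, and the eligible share $q$ is unknown. At budget $z\ge0$, revenue flows in at rate
$$\tfrac14+\min\{Lz,\tfrac12\}-\xi,$$
where $L$ is the interest rate and $|\xi|\le1/8$ is a shortfall. Borrowing is not allowed, and $z_0=1/(4L)$.

Let $d=q+\xi-1/2$ be the initial deficit, and put $\gamma=\beta/L$. If $d\le0$, the budget never falls. If $d>0$, then $z_t=z_0-d(e^{Lt}-1)/L$ until the endowment runs out. After that, treatment is rationed to the rate $1/4-\xi$. The discounted welfare $h$ therefore satisfies
$$\beta h=q-\Lambda(d),\qquad \Lambda(d)=\begin{cases}\left(d+\frac14\right)\left(\frac{4d}{1+4d}\right)^{\gamma}&d>0,\\[2pt] 0&d\le0.\end{cases}\tag{2.1}$$
The planner estimates $h$ by substituting the sample share $\hat q$.

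**2.1. A single forecast.** Let $\xi=0$, $q=1/2$ and $\beta<L$. For large $n$, the error $\hat q-q$ lies between $n^{-1/2}$ and $2n^{-1/2}$ with probability bounded away from zero. By (2.1), the error in $h$ is then of order $n^{-\gamma/2}$.

Here the arrival rate and the drift are bounded by 1 for every $L$. So $\beta_0$ cannot be a function of those two bounds alone, as the statement of AGS's Theorem 2 has it. It must also involve the Lipschitz constant, as it does in the proof of their Lemma 6.

**2.2. Uncertain revenue.** Now let $\xi$ be uniform on $[-s,s]$ with $0<s\le1/8$. Average welfare $W$ satisfies
$$\beta W=q-\frac1{2s}\int_{q-1/2-s}^{q-1/2+s}\Lambda(u)\,du.$$
Since $0\le\Lambda\le1$ on the relevant range, $\beta|\hat W-W|\le(1+1/(2s))|\hat q-q|$. The parametric rate returns, whatever the values of $\beta$ and $L$.

## 3. General setup

We use the continuous-time model of AGS. An individual has covariates $x$ and potential outcomes $Y(0),Y(1)$, drawn from a distribution $F$. The institutional variable $z$, which we call the budget, takes values in $\mathcal Z$ and equals $z_0$ at time 0. Under the periodic boundary condition $\mathcal Z=\mathbb R$. Under the periodic Neumann condition $\mathcal Z=[0,\infty)$.

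A policy $\pi_\theta(a|x,z,t)$, $\theta\in\Theta$, gives the probability of action $a\in\{0,1\}$. That action moves the budget at the known rate $G_a(x,z,t)$. Set
$$\bar r_\theta(z,t)=E_F[\{Y(1)-Y(0)\}\pi_\theta(1|x,z,t)],\qquad \bar G_\theta(z,t)=E_F\Big[\sum_aG_a(x,z,t)\pi_\theta(a|x,z,t)\Big].$$

Forecasts are indexed by $\xi$ in a Borel set $\Xi\subseteq[0,1]$, on which the planner has a distribution $P$. A forecast specifies an arrival rate $\lambda(t;\xi)$ and an inflow $\sigma(z,t;\xi)$. The drift and the flow reward are
$$g_\theta(z,t;\xi)=\sigma(z,t;\xi)+\lambda(t;\xi)\bar G_\theta(z,t),\qquad f_\theta(z,t;\xi)=\lambda(t;\xi)\bar r_\theta(z,t).$$
AGS absorb $\sigma/\lambda$ into $G_a$. We display it because the forecast may affect $\sigma$ and $\lambda$ separately.

Suppressing $\theta$ and $\xi$, the value function is the bounded, time-periodic viscosity solution of
$$\beta h-g\,\partial_zh-\partial_th-f=0.\tag{3.1}$$
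In the Neumann case we also impose
$$\beta h-\bar\sigma\,\partial_zh-\partial_th-\bar\eta=0\quad\text{at }z=0,\tag{3.2}$$
where $\bar\sigma_\theta(t;\xi)$ and $\bar\eta_\theta(t;\xi)$ are the known inflow and reward at an empty budget.

Fix constants $L>0$ and $M\ge2$.

**Assumption 1.** *All coefficients are periodic in $t$ with a common period. For every $\theta$ and $\xi$:*

*(i) The functions $\sigma,\lambda,\bar G_\theta,\bar r_\theta,\bar\sigma_\theta,\bar\eta_\theta$ are bounded by $M$ and are $M$-Lipschitz in each of $z$ and $t$. Also, $\lambda,\bar\sigma_\theta\ge1/M$.*

*(ii) $|G_a|\le M$, and $G_a,\pi_\theta$ are continuous in $(z,t)$ for each $x$.*

*(iii) $g_\theta(z',t;\xi)-g_\theta(z,t;\xi)\le L(z'-z)$ whenever $z<z'$.*

Parts (i) and (ii) correspond to Assumption 1 of AGS, with an explicit bound on $G_a$. Part (iii) only names a constant, since (i) implies it with $L=M+M^2$.

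It is convenient to describe values through trajectories. An *$\epsilon$-path* is a Lipschitz function $y:[0,\infty)\to\mathcal Z$ with $y_0=z_0$, together with measurable $w$ and $\ell$, such that almost everywhere
$$\dot y_t=g(y_t,t)+w_t+\ell_t,\qquad |w_t|\le\epsilon,\qquad \ell_t\ge0,\qquad \ell_t=0\text{ unless }y_t\in\partial\mathcal Z.\tag{3.3}$$
Its value is
$$\mathcal V(y)=\int_0^\infty e^{-\beta t}\{f(y_t,t)+\kappa(t)\ell_t\}\,dt,\qquad \kappa(t)=\frac{\bar\eta(t)-f(0,t)}{\bar\sigma(t)+\max\{-g(0,t),0\}},\tag{3.4}$$
with $\kappa=0$ if $\mathcal Z=\mathbb R$.

At almost every time spent on the boundary, $\dot y_t=0$ and so $\ell_t=-g(0,t)-w_t$. Along a $0$-path, the flow reward there is thus a convex combination of $f$ and $\bar\eta$. For bounded continuous $g$ and constant $w$, a path exists by Peano's argument combined with the Skorokhod reflection map.

**Lemma 1.** *Let $g,f,\bar\sigma,\bar\eta$ be bounded and continuous, with $\inf\bar\sigma>0$. Let $u$ be a bounded continuous viscosity solution of (3.1) on $\mathcal Z\times\mathbb R$, with (3.2) in the Neumann case. Then $u(z_0,0)$ lies between the values of two $0$-paths.*

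Under Assumption 1 the $0$-path is unique (Lemma 2 in the Appendix). We write $h_\theta(\xi)$ for its value, which by Lemma 1 agrees with the value function of AGS at $(z_0,0)$. Welfare is
$$W_\theta=\int h_\theta(\xi)\,dP(\xi),$$
and $\theta^*$ denotes a maximizer.

**3.1. The sample problem.** The planner observes $(Y_i,D_i,X_i)_{i\le n}$, where $D_i$ is the treatment and $Y_i=Y_i(D_i)$.

**Assumption 2.** *(i) The data are iid from $F$, $|Y(a)|\le M$, and $(Y(0),Y(1))\perp D\mid X$. The propensity score $p(x)$ is known and lies in $[1/M,1-1/M]$.*

*(ii) The classes $\{\pi_\theta(1|\cdot,z,t)\}$ and $\{G_a(\cdot,z,t)\pi_\theta(a|\cdot,z,t)\}$, $a=0,1$, indexed by $(\theta,z,t)$, are VC-subgraph with index at most $v$.*

Let $\hat G_\theta$ and $\hat r_\theta$ be the sample analogues of $\bar G_\theta$ and $\bar r_\theta$. In the latter, $Y(1)-Y(0)$ is replaced by the score $DY/p(X)-(1-D)Y/(1-p(X))$. Define
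$$\Delta_n=\sup_{\theta,z,t}\max\{|\hat r_\theta-\bar r_\theta|,\ |\hat G_\theta-\bar G_\theta|\}.$$
A bounded VC-subgraph class has uniform $L_2$ entropy $O(v\log(1/\varepsilon))$, and multiplying by a fixed bounded score preserves this. The entropy-integral inequality then gives (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1)
$$E[\Delta_n]\le C_0\sqrt{v/n},\tag{3.5}$$
where $C_0$ depends only on $M$.

Substituting $\hat G_\theta,\hat r_\theta$ in (3.3) and (3.4) defines sample paths and sample values. We let $\hat h_\theta(\xi)$ be any number between the sample values of two sample $0$-paths. By Lemma 1, this covers the viscosity solution of the sample PDE used by AGS. The estimator $\hat\theta$ maximizes $\hat W_\theta=\int\hat h_\theta(\xi)\,dP(\xi)$. Throughout, we assume that maximizers exist and that the quantities we integrate are measurable.

**3.2. Forecasts.** Let $\mathcal R_\theta(t)$ be the smallest interval containing the time-$t$ position of every $(1/M)$-path under every forecast. Let $V_\theta(t)$ be the total variation of $\bar r_\theta(\cdot,t)$ on this interval.

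**Assumption 3.** *(i) (Ordered forecasts) For all $\theta,z,t$ and all $\xi<\xi'$ in $\Xi$,*
$$g_\theta(z,t;\xi)-g_\theta(z,t;\xi')\ge(\xi'-\xi)/M.$$

*(ii) (Bounded variation) $V_\theta(t)\le M$ for all $\theta$ and $t$.*

Part (i) is vacuous for a single forecast. For $M$ large enough, it holds if the level of revenue is uncertain, as in $\sigma=\sigma_0(z,t)-s\xi$. It also holds if the level of demand is uncertain, as in $\lambda=(1+s\xi)\lambda_0(t)$, and spending $-\bar G_\theta$ is bounded below by a positive constant.

Part (ii) holds, again for large $M$, if the intervals $\mathcal R_\theta(t)$ have bounded length. It also holds for soft-max policies whose index is a polynomial of bounded degree in $z$, since these have boundedly many monotone pieces. The empirical application of AGS uses such a class. We will also give a bound that does not need part (ii).

## 4. Statistical properties

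Divide $[0,1]$ into $m$ cells $[(i-1)/m,i/m)$, closing the last one. Label them $B_1,\dots,B_m$ so that the masses $P_k=P(B_k)$ are nonincreasing, and set $P_{m+1}=0$. Let
$$A_m(j)=\frac1j\sum_{k\le j}P_k$$
be the average mass of the $j$ heaviest cells. This is nonincreasing in $j$ and is at least $1/m$. Our rate is
$$\rho_m=\int_0^\infty\beta e^{-\beta t}A_m(j_t)\,dt,\qquad j_t=\lceil me^{-Lt}\rceil.\tag{4.1}$$

To interpret (4.1), think of $1/m$ as the estimation error. By time $t$ it can displace the budget by about $1/j_t$. Since paths cannot cross, only about $j_t$ cells can be displaced that far, and at worst these are the heaviest.

We also define
$$\rho_m^+=\rho_m+\int_0^\infty\beta e^{-\beta t}\,t\,P_{j_t+1}\,dt.$$

**Theorem 1.** *Let Assumptions 1 and 3 hold, under either boundary condition, and let $0<\beta\le M$. There is a constant $C$, depending only on $L$ and $M$, such that for every sample and every $m\ge2$,*
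$$\beta\sup_{\theta\in\Theta}|\hat W_\theta-W_\theta|\le C(1+m\Delta_n)\rho_m.\tag{4.2}$$
*If Assumption 2 also holds, $n>v$ and $m=\lceil\sqrt{n/v}\,\rceil$, then*
$$\beta\,E[W_{\theta^*}-W_{\hat\theta}]\le C\rho_m.\tag{4.3}$$
*Without Assumption 3(ii), both bounds hold with $\rho_m^+$ in place of $\rho_m$.*

The factor $\beta$ expresses welfare per unit of discounted time. The condition $\beta\le M$ excludes no discount rate, since $M$ may be enlarged. The constant does not depend on the starting state, so the bound with $\rho_m^+$ is uniform over starting states, as in AGS.

Inequality (4.2) is deterministic, and it applies to any choice of scores. When the propensity score is unknown, AGS use doubly robust scores, for which $\Delta_n=O_p(\sqrt{v/n})$ under their assumptions (see their equation (5.3)). Then (4.2) gives regret $O_p(\rho_m/\beta)$.

The next result shows that no procedure does better, whatever the forecast distribution.

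**Theorem 2.** *For each $L>0$ there are $M_0,c>0$, depending only on $L$, with the following property. Take any distribution $P$ on $[0,1]$, any integers $n>v\ge5$, and either boundary condition. Put $m=\lceil\sqrt{n/v}\,\rceil$. There exist an environment, a policy class and a finite family of distributions $F$, satisfying Assumptions 1–3 for every $M\ge M_0$, such that*
$$\max_F\ \beta\,E_F[W_{\theta^*}-W_{\tilde\theta}]\ge\frac{c}{\beta+L}\,\rho_m$$
*for every $\beta>0$ and every, possibly randomized, estimator $\tilde\theta$ with values in $\Theta$.*

The environment is a budget problem with unit cost and period 1, in which forecasts affect only the arrival rate. In general it depends on $P$ and $m$. For a single forecast and fixed $\beta$, the same rate is obtained in an environment that does not depend on $n$ (Remark 1 in the Appendix).

Fix $L$ and $M\ge M_0$. By *minimax regret* we mean the supremum, over environments and policy classes, of $\inf_{\tilde\theta}\sup_FE_F[W_{\theta^*}-W_{\tilde\theta}]$, subject to Assumptions 1–3. Together the two theorems give
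$$\text{minimax regret}\ \asymp\ \rho_m/\beta,\qquad m=\lceil\sqrt{n/v}\,\rceil,$$
uniformly over $n>v\ge5$, $\beta\in(0,M]$ and $P$.

We now evaluate this rate. The corollaries maintain the conditions of (4.3), and $\gamma=\beta/L$.

**4.1. Diffuse forecasts.** If $P$ has a density bounded by $\bar p$, every cell has mass at most $\bar p/m$. Hence $1/m\le\rho_m\le\bar p/m$ and $\rho_m^+\le(1+1/\beta)\bar p/m$. This proves the following.

**Corollary 1.** *If $P$ has a density bounded by $\bar p$, then for every $\beta\in(0,M]$,*
$$\beta\,E[W_{\theta^*}-W_{\hat\theta}]\le C\bar p\sqrt{v/n},$$
*and the dependence on $v$, $n$ and $\beta$ is optimal. Without Assumption 3(ii), the bound holds with an extra factor $1+1/\beta$.*

More generally, we can say exactly when the static rate survives. Let $\Omega(u)=\sup\{P(B):|B|\le u\}$, where $|B|$ is the Lebesgue measure of the Borel set $B$.

**Corollary 2.** *Fix $\beta$ and $P$. The minimax regret is $O(\sqrt{v/n})$ as $n/v\to\infty$ if and only if*
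$$S:=\int_0^1u^{\gamma-2}\,\Omega(u)\,du<\infty.$$

The integral always converges if $\beta>L$. For $\beta\le L$, it diverges whenever $P$ has a singular part. It converges if $P$ has a density whose $q$-th power is integrable for some $q>L/\beta$, since Hölder's inequality then gives $\Omega(u)=O(u^{1-1/q})$.

**4.2. Finitely many forecasts.**

**Corollary 3.** *Fix $\beta$. Let $P$ be uniform on $\{0,1/Q,\dots,(Q-1)/Q\}$, where $1\le Q\le\sqrt{n/v}$. The minimax regret is of order*
$$\begin{cases}\sqrt{v/n}&\text{if }\beta>L,\\[2pt] \sqrt{v/n}\,\big\{1+\log\big(\sqrt{n/v}\,/Q\big)\big\}&\text{if }\beta=L,\\[2pt] Q^{\gamma-1}(v/n)^{\gamma/2}&\text{if }\beta<L.\end{cases}$$
*For $Q=1$, the upper bound holds without Assumption 3.*

The case $Q=1$ is the setting of AGS's Theorem 2. At the other extreme, an ensemble of about $\sqrt{n/v}$ scenarios behaves like a continuous prior. In each case regret is measured in the planner's own welfare criterion. Averaging over artificial scenarios does not improve the minimax rate for a planner who cares about only one of them.

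## 5. Extensions

**5.1. When only the best policy is stable.** The constant $L$ is set by the least stable policy in the class. A cautious estimator pays only for the instability of the best one. The idea comes from robust dynamic programming and pessimistic offline learning (Iyengar, 2005; Jin, Yang and Wang, 2021).

Fix $0<\epsilon\le1/(2M)$. Let $\underline h_\theta(\xi)$ be the infimum of the sample value over all sample $\epsilon$-paths. Let $\check\theta$ maximize $\int\underline h_\theta(\xi)\,dP(\xi)$.

**Theorem 3.** *Let $0<\beta\le M$. Impose Assumptions 1 and 3, but require Assumptions 1(iii) and 3 only at $\theta=\theta^*$. On the event $M\Delta_n\le\epsilon$, for every $m\ge2$,*
$$\beta(W_{\theta^*}-W_{\check\theta})\le C(1+m\epsilon)\rho_m,$$
*where $C$ depends only on $L$ and $M$. Without Assumption 3(ii), the same holds with $\rho_m^+$.*

Under Assumption 2, Markov's inequality and (3.5) show that the event has probability at least $1-\alpha$ for $\epsilon=MC_0\alpha^{-1}\sqrt{v/n}$.

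Suppose, for instance, that there is a single forecast and that $g_{\theta^*}$ is nonincreasing in $z$. This says that under the best policy, spending net of revenue does not fall as the budget grows. We may then take $L=\beta/2$, which gives $\rho_m^+=\rho_m\le2/m$. So $\check\theta$ achieves the rate $\sqrt{v/n}$ at every discount rate.

**5.2. Richer forecasts.** Suppose that $\xi=(\xi_1,\xi_2)$ with $\xi_2$ arbitrary, and that Assumption 3 holds in $\xi_1$ for each $\xi_2$. We can apply (4.2) conditionally on $\xi_2$ and then integrate. One ordered coordinate with a bounded conditional density is therefore enough for the upper bound in Corollary 1. Taking $\xi_1$ constant shows that the single-forecast upper bound holds for every family of forecasts, ordered or not.

## 6. Conclusion

We have found the minimax regret of dynamic treatment allocation in programs with no end date. Heavy discounting is one route to the static rate, and uncertainty about revenue or demand is another. Formula (4.1) describes how the two substitute for each other.

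The results concern the continuous-time limit and estimators that select a policy from the given class. We have not revisited the Dirichlet and finite-horizon cases, where AGS need no threshold. Our use of ordered paths requires a scalar budget, and the corresponding question for several interacting resources remains open.

## References

Adusumilli, K., Geiecke, F., and Schilter, C. (2019). Dynamically optimal treatment allocation using reinforcement learning. *arXiv:1904.01047*. Statements and numbering refer to the version of December 4, 2019.

Asadi, K., Misra, D., and Littman, M. (2018). Lipschitz continuity in model-based reinforcement learning. In *International Conference on Machine Learning*.

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89(1):133–161.

Bardi, M. and Capuzzo-Dolcetta, I. (1997). *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*. Birkhäuser.

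Clarke, F. H., Ledyaev, Y. S., Stern, R. J., and Wolenski, P. R. (1998). *Nonsmooth Analysis and Control Theory*. Springer.

Harder, H. and Peitz, S. (2024). On the continuity and smoothness of the value function in reinforcement learning and optimal control. *arXiv:2403.14432*.

Hu, Y., Li, S., and Wager, S. (2025). Optimal targeting in dynamic systems. *arXiv:2507.00312*.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280.

Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? In *International Conference on Machine Learning*.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4):1221–1246.

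Sakaguchi, S. (2025). Estimation of optimal dynamic treatment assignment rules under policy constraints. *arXiv:2106.05031*.

Sun, L. (2021). Empirical welfare maximization with constraints. *arXiv:2103.15298*.

Timor, N., Shwartz-Ziv, R., Goldblum, M., LeCun, Y., and Harel, D. (2026). On training in imagination. *arXiv:2605.06732*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15.

## Appendix A. Proofs of main results

Throughout, $C$ denotes a constant depending only on $L$ and $M$, whose value may change between occurrences.

### A.1. Proof of Lemma 1

In the interior of $\mathcal Z$, let $\mathcal K(z,t)$ be the single point $(g(z,t),f(z,t))$. On the boundary, let it be the segment joining that point to $(\bar\sigma(t),\bar\eta(t))$. The subsolution property states that whenever $\phi$ is smooth and $u-\phi$ has a local maximum at $(z,t)$ relative to $\mathcal Z\times\mathbb R$,
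$$\min_{(b,r)\in\mathcal K(z,t)}\{\beta u-b\,\partial_z\phi-\partial_t\phi-r\}\le0.\tag{A.1}$$
The expression is affine in $(b,r)$, so on the boundary this is the usual viscosity form of (3.2).

We use the following result (Clarke *et al*, 1998, Chapter 4, Theorem 6.1). Let $\Gamma$ be a bounded, upper semicontinuous set-valued map on $\mathbb R^k$ with nonempty compact convex values. Let $\Psi:\mathbb R^k\to(-\infty,\infty]$ be lower semicontinuous. A vector $p$ is a proximal subgradient at $x$ if $\Psi(x)<\infty$ and, for some $R$ and all $x'$ near $x$,
$$\Psi(x')\ge\Psi(x)+p\cdot(x'-x)-R|x'-x|^2.$$
Suppose that $\min_{e\in\Gamma(x)}p\cdot e\le0$ for all such $x$ and $p$. Then from each $x_0$ there is a solution of $\dot x\in\Gamma(x)$ on $[0,\infty)$ with $\Psi(x_t)\le\Psi(x_0)$ for all $t$.

Set $\Psi(z,t,c)=-e^{-\beta t}u(z,t)-c$ for $z\in\mathcal Z$, and $\Psi=\infty$ otherwise. For $z\notin\mathcal Z$ put $\mathcal K(z,t)=\mathcal K(0,t)$. The map
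$$\Gamma(z,t,c)=\min\{1,e^{\beta t}\}\,\big\{(b,1,e^{-\beta t}r):(b,r)\in\mathcal K(z,t)\big\}$$
has the required properties.

A proximal subgradient of $\Psi$ has the form $(p_1,p_2,-1)$. Rearranging its defining inequality gives a smooth $\phi$ that touches $u$ from above at $(z,t)$, with
$$\partial_z\phi=-e^{\beta t}p_1,\qquad \partial_t\phi=\beta u-e^{\beta t}p_2.$$
By (A.1), $\min_{\mathcal K}\{bp_1+p_2-e^{-\beta t}r\}\le0$, which is the hypothesis of the cited result.

Starting from $(z_0,0,0)$, we obtain a trajectory $y$ in $\mathcal Z$ and rewards $r_t$ such that $(\dot y_t,r_t)\in\mathcal K(y_t,t)$ almost everywhere and
$$u(z_0,0)\le e^{-\beta T}u(y_T,T)+\int_0^Te^{-\beta t}r_t\,dt\quad\text{for all }T.$$
At almost every boundary time, $\dot y_t=0$. Since $\bar\sigma>0$, this forces $g\le0$, and the weight on $(\bar\sigma,\bar\eta)$ must be $-g/(\bar\sigma-g)$. Hence $r_t=f+\kappa\ell_t$ with $\ell_t=-g$. So $y$ is a $0$-path, and letting $T\to\infty$ gives $u(z_0,0)\le\mathcal V(y)$.

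For the lower bound, apply the same argument to $-u$ with rewards $-f$ and $-\bar\eta$. $\square$

### A.2. Proof of Theorem 1

Fix $\theta$. We first compare paths.

**Lemma 2.** *Let $y,y'$ be paths with forecasts $\xi,\xi'$ and disturbances $w,w'$. Suppose that $c\ge0$ and*
$$g(z,t;\xi)+w_t\le g(z,t;\xi')+w'_t+c\quad\text{for all }z,t.$$
*Then $y_t-y'_t\le c(e^{Lt}-1)/L$.*

*Proof.* Let $d_t=(y_t-y_t')_+$. Where $d_t>0$, the point $y_t$ is interior, so $\ell_t=0\le\ell'_t$. Assumption 1(iii) then gives $\dot d_t\le Ld_t+c$. On $\{d_t=0\}$ we have $\dot d_t=0$ almost everywhere. Grönwall's inequality completes the proof. $\square$

Let $\mathcal D_\theta(\epsilon;\xi)$ be the supremum of $|\mathcal V(y)-h_\theta(\xi)|$ over all $\epsilon$-paths under forecast $\xi$. The next lemma is the main estimate.

**Lemma 3.** *Let Assumptions 1 and 3 hold at $\theta$, and let $0<\beta\le M$. For $0\le\epsilon\le1/M$ and $m\ge2$,*
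$$\beta\sum_{k:P_k>0}P_k\sup_{\xi\in B_k\cap\Xi}\mathcal D_\theta(\epsilon;\xi)\le C(1+m\epsilon)\rho_m.$$
*Without Assumption 3(ii), the same holds with $\rho_m^+$.*

*Proof. Step 1: Envelopes.* Let $y^\pm(\xi)$ be the paths with $w\equiv\pm\epsilon$, and let $I_t(\xi)=[y_t^-(\xi),y_t^+(\xi)]$. This interval is contained in $\mathcal R_\theta(t)$. By Lemma 2, every $\epsilon$-path under $\xi$ lies in $I_t(\xi)$ at time $t$, and
$$|I_t(\xi)|\le2\epsilon e^{Lt}/L.\tag{A.2}$$
If $\xi'>\xi$ and $\xi'-\xi\ge2M\epsilon$, then Assumption 3(i) gives $g(\cdot;\xi')+\epsilon\le g(\cdot;\xi)-\epsilon$. Lemma 2 with $c=0$ yields
$$y_t^+(\xi')\le y_t^-(\xi).\tag{A.3}$$
So the two envelopes have disjoint interiors at all times.

*Step 2: Removing the boundary term.* If $\mathcal Z=\mathbb R$, put $\tilde f=f$. Otherwise let $\chi(z)=\int_0^z(1-x)_+\,dx$ and put
$$\tilde f=f-\kappa\chi'g+(\beta\kappa-\dot\kappa)\chi.$$
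By Assumption 1(i), $|\kappa|\le C$ and $|\dot\kappa|\le C$ almost everywhere.

Since $\chi'(0)=1$, an $\epsilon$-path satisfies $\frac{d}{dt}\chi(y_t)=\chi'(y_t)(g+w_t)+\ell_t$. Substituting for $\ell_t$ in (3.4) and integrating by parts gives
$$\mathcal V(y)=-\kappa(0)\chi(z_0)+\int_0^\infty e^{-\beta t}\{\tilde f(y_t,t)-\kappa(t)\chi'(y_t)w_t\}\,dt.$$

Let $\mu_t$ be the measure on $\mathcal R_\theta(t)$ with density $|\partial_z\bar r_\theta(z,t)|+\mathbb I\{0\le z\le1\}$. It does not depend on $\xi$. Its density is at most $M+1$, and its total mass is at most $V_\theta(t)+1$.

Under either boundary condition, $|\tilde f|\le C$, and $|\partial_z\tilde f|$ is at most $C$ times the density of $\mu_t$. Comparing an $\epsilon$-path with the $0$-path therefore gives
$$\beta\,\mathcal D_\theta(\epsilon;\xi)\le C\epsilon+C\int_0^\infty\beta e^{-\beta t}\min\{1,\mu_t(I_t(\xi))\}\,dt.\tag{A.4}$$

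*Step 3: Counting.* In each cell of positive mass choose any $\xi_k\in B_k\cap\Xi$, and set $o_k(t)=\min\{1,\mu_t(I_t(\xi_k))\}$. For the other cells set $o_k(t)=0$. By (A.2) and the inequality $\min\{1,1/x\}\le2/\lceil x\rceil$,
$$o_k(t)\le C(1+m\epsilon)\min\{1,e^{Lt}/m\}\le C(1+m\epsilon)/j_t.$$

Group the cells by their left-to-right position modulo $N=1+\lceil2Mm\epsilon\rceil$. Two cells in the same group are at distance at least $2M\epsilon$. By (A.3), the envelopes within a group have disjoint interiors. Since $\mu_t$ has no atoms,
$$\sum_ko_k(t)\le N\{V_\theta(t)+1\}\le C(1+m\epsilon)\{V_\theta(t)+1\}.$$

Use the first bound for $k\le j_t$ and the second for $k>j_t$. As $P_{j_t+1}\le A_m(j_t)$, we get
$$\sum_kP_ko_k(t)\le C(1+m\epsilon)\{A_m(j_t)+V_\theta(t)P_{j_t+1}\}.\tag{A.5}$$

Under Assumption 3(ii), the term in braces is at most $(1+M)A_m(j_t)$. Without it we still have $V_\theta(t)\le Ct$, because paths move at bounded speed and $\bar r_\theta$ is Lipschitz. Combine (A.4) and (A.5), and note that $\epsilon\le m\epsilon\rho_m$. The points $\xi_k$ were arbitrary, so the lemma follows. $\square$

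To prove the theorem, put $\epsilon=M\Delta_n$. Then the sample drift and reward satisfy $|\hat g-g|\le\epsilon$ and $|\hat f-f|\le\epsilon$.

Suppose first that $\epsilon>1/M$. The flow reward along a sample $0$-path is a convex combination of $\hat f$ and $\bar\eta$, and similarly in the population. Hence
$$\beta|\hat h_\theta-h_\theta|\le2M^2+\epsilon\le C\epsilon\le Cm\epsilon\rho_m.$$

Now let $\epsilon\le1/M$. A sample $0$-path is a population $\epsilon$-path, with $w_t=(\hat g-g)(y_t,t)$ and the same $\ell$. We have $\ell_t\le C$, and $|\hat\kappa-\kappa|\le C\epsilon$ because both denominators are at least $1/M$. So the sample and population values of this path differ by at most $C\epsilon/\beta$. It follows that
$$|\hat h_\theta(\xi)-h_\theta(\xi)|\le\mathcal D_\theta(\epsilon;\xi)+C\epsilon/\beta.$$
Integrating over $P$ and applying Lemma 3 gives (4.2).

Finally, regret is at most $2\sup_\theta|\hat W_\theta-W_\theta|$. For $m=\lceil\sqrt{n/v}\,\rceil$, (3.5) gives $E[m\Delta_n]\le2C_0$. This proves (4.3). The argument with $\rho_m^+$ is identical. $\square$

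### A.3. Proof of Theorem 2

We first build dynamics that amplify errors near each cell for as long as the counting argument allows.

**Lemma 4.** *Let $K=30+6e^4$, $Z=[-1,2]$ and $m\ge2$. There exist $u:\mathbb R^2\to\mathbb R$ and $J_t(\zeta)\ge0$, for $t\ge0$ and $\zeta\in Z$, such that:*

*(a) $|u|\le K$, and $u(y,t)$ is $1$-Lipschitz in $y$, $4K$-Lipschitz in $t$, and zero unless $0<y<2K$.*

*(b) $\Phi_t(\zeta):=\int_{-1}^\zeta J_t(x)\,dx$ lies in $[0,K]$ and solves $\dot y=1+\zeta+u(y,t)$, $y_0=0$.*

*(c) $J_t(\zeta)\ge\min\{e^t,m\}-1$ if $\zeta$ is within $1/m$ of a cell $B_k$ with $k\le\max\{1,me^{-t}\}$.*

*Proof.* Let $k(\zeta)$ be the smallest $k$ such that $\zeta$ is within $1/m$ of $B_k$, with $k(\zeta)=m$ if there is none. Put $\tau(\zeta)=\log(m/k(\zeta))$. For $j\le m$, the set $\{k(\zeta)\le j\}$ has measure at most $3j/m$. Hence
$$|\{\zeta\in Z:e^{\tau(\zeta)}>x\}|\le3/x\quad\text{for all }x>0.\tag{A.6}$$
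Let $\nu(\zeta)=1/m$ if $k(\zeta)=1$, and $\nu(\zeta)=1$ otherwise. Define $b$ and $J$ by
$$b_t(\zeta)=\max\big\{\min\{1,\,1+\tau(\zeta)-t\},\,-\nu(\zeta)\big\},\qquad \dot J_t=1+b_tJ_t,\quad J_0=0.$$
Then $|b_t|\le1$, and $b_t$ is $1$-Lipschitz in $t$.

*Lower bound on $J$.* For $t\le\tau$ we have $b_t=1$, so $J_t=e^t-1$. If $k(\zeta)=1$ and $t\ge\log m$, then $\dot J_t\ge1-J_t/m$, so $J_t$ stays at least $m-1$. This proves (c).

*Upper bound on $J$.* We always have $J_t\le e^t$. For $t\ge\tau+2$ we have $b_t=-\nu$, so
$$J_t\le1/\nu+e^{\tau+2}e^{-\nu(t-\tau-2)}.$$
Thus $J_t\le9m$ on $\{k(\zeta)=1\}$, a set of measure at most $3/m$. Elsewhere $J_t\le1+e^4\min\{e^t,e^{2\tau-t}\}$. By (A.6),
$$\int_Z\min\{e^t,e^{2\tau-t}\}\,d\zeta=\int_0^{e^t}\big|\{e^\tau>\sqrt{xe^t}\}\big|\,dx\le\int_0^{e^t}\frac{3\,dx}{\sqrt{xe^t}}=6.$$
Therefore $\Phi_t(2)\le27+3+6e^4=K$.

*The vector field.* Let $U_t(\zeta)=\int_{-1}^\zeta b_tJ_t$, so that $\partial_t\Phi_t(\zeta)=1+\zeta+U_t(\zeta)$. For $t>0$, the map $\Phi_t$ is continuous and strictly increasing. Define
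$$u_0(\Phi_t(\zeta),t)=U_t(\zeta),$$
and extend $u_0(\cdot,t)$ by constants outside $[0,\Phi_t(2)]$. Set $u_0=0$ for $t\le0$. Since $|b_t|\le1$, the function $u_0$ is $1$-Lipschitz in $y$ and bounded by $K$. It vanishes for $y\le0$.

Next, $|\partial_t(b_tJ_t)|\le1+2J_t$. So $U_t(\zeta)$ is $(2K+3)$-Lipschitz in $t$, and $\Phi_t(\zeta)$ is $(K+3)$-Lipschitz in $t$. For $t,t'\ge0$ and $y=\Phi_t(\zeta)$,
$$|u_0(y,t')-u_0(y,t)|\le|\Phi_{t'}(\zeta)-\Phi_t(\zeta)|+|U_{t'}(\zeta)-U_t(\zeta)|\le4K|t-t'|.$$
If $y$ is in the range of neither $\Phi_t$ nor $\Phi_{t'}$, the left side is $0$ or $|U_{t'}(2)-U_t(2)|$, and the same bound holds.

Finally, let $u$ be $u_0$ truncated to the interval $[-(2K-y)_+,(2K-y)_+]$. This preserves both Lipschitz bounds and changes nothing for $y\le K$. Parts (a) and (b) follow. $\square$

**The environment.** The field $u$ is not periodic. We make it so by letting the budget grow at roughly unit speed, so that its level records how many periods have passed. Put
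$$s=\frac{\min\{1,L\}}{16K},\qquad z_0=1,\qquad G_1=-1,\qquad G_0=0,\qquad \lambda(\xi)=1+4s\xi,$$
$$\sigma(z,t)=\frac54-s-s\sum_{l\in\mathbb Z}u\Big(\frac Ls(1+t+l-z),\ L(t+l)\Big).$$
The $l$-th term vanishes unless $0<1+t+l-z<1/8$, so the terms have disjoint supports. Hence $\sigma$ takes values in $[1,3/2]$ and has period 1 in $t$. It is $L$-Lipschitz in $z$ and $2L$-Lipschitz in $t$. In the Neumann case, take $\bar\sigma=\sigma(0,t)$ and $\bar\eta=0$.

**The distributions and policies.** Let $d=\lfloor(v-1)/4\rfloor$, so that $d\ge v/8$, and let $\delta=2s/m$. Covariates are $x=(x_1,x_2,x_3)\in\{1,\dots,d\}\times\{\pm1\}^2$.

For $\omega\in\{\pm1\}^d$, define $F_\omega$ as follows. The coordinate $x_1$ is uniform, and
$$\Pr(x_2=1\mid x_1=i)=(1+\delta\omega_i)/2.$$
The sign $x_3$ and the treatment $D$ are fair coins, independent of each other and of $(x_1,x_2)$. The outcomes are $Y(0)=0$ and $Y(1)=x_3$.

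Let $\varphi(z,t)=\operatorname{dist}(t-z,\mathbb Z)$. For $\theta\in\Theta=\{\pm1\}^d$, set
$$\pi_\theta(1|x,z,t)=\mathbb I\{x_2=\theta_{x_1}\}\big(\tfrac12+x_3\varphi(z,t)\big).$$
There are $4d<v$ covariate values, so Assumption 2 holds. Writing $\alpha=\delta\,\theta^\intercal\omega/d\in[-\delta,\delta]$, we have under $F_\omega$
$$\bar G_\theta=-\frac{1+\alpha}4,\qquad \bar r_\theta=\frac{1+\alpha}{2}\,\varphi(z,t).$$

**The paths.** Let $\zeta(\xi,\alpha)=\xi+\lambda(\xi)\alpha/(4s)$. Since $1\le\lambda\le2$, we have $|\zeta-\xi|\le1/m\le1/2$. The drift equals $\sigma(z,t)-1/4-s\zeta$. By Lemma 4(b), the $0$-path is
$$y_t=1+t-\frac sL\Phi_{Lt}(\zeta).\tag{A.7}$$
Indeed, $0\le(s/L)\Phi\le1/16$, so only the term $l=0$ of $\sigma$ can be active along (A.7). The path never reaches zero, and $\varphi(y_t,t)=(s/L)\Phi_{Lt}(\zeta)$.

Take $M\ge M_0:=\max\{2/s,2L\}$. Assumption 1 follows from the bounds above. Assumption 3(i) holds because the drift decreases in $\xi$ at rate $s(1+\alpha)\ge s/2$.

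By Lemma 2, every $(1/M)$-path lies between the paths with $w\equiv\pm s/2$. These have the form (A.7), with $\zeta$ replaced by $\zeta\mp1/2\in Z$. Hence $|\mathcal R_\theta(t)|\le1/16$, and Assumption 3(ii) holds.

**The welfare loss.** Welfare depends on $(\theta,\omega)$ only through $\alpha$:
$$W(\alpha)=\frac{s(1+\alpha)}{2L}\int\lambda(\xi)\int_0^\infty e^{-\beta t}\Phi_{Lt}(\zeta(\xi,\alpha))\,dt\,dP(\xi).$$
This is increasing in $\alpha$. So $\theta^*=\omega$, which gives $\alpha=\delta$.

Let $j'_t=\max\{1,\lfloor me^{-Lt}\rfloor\}$, so that $j_t'\le j_t$. The interval from $\zeta(\xi,\alpha)$ to $\zeta(\xi,\delta)$ has length at least $(\delta-\alpha)/(4s)$ and stays within $1/m$ of $\xi$. Applying Lemma 4(c) on the $j_t'$ heaviest cells gives
$$W(\delta)-W(\alpha)\ge\frac{\delta-\alpha}{8L}\int_0^\infty e^{-\beta t}\big(\min\{e^{Lt},m\}-1\big)\,j_t'A_m(j_t')\,dt.\tag{A.8}$$

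If $e^{Lt}\le m$, then $j'_t\ge me^{-Lt}/2$. Otherwise $j_t'=1$, and $m-1\ge m/2$. In both cases,
$$\big(\min\{e^{Lt},m\}-1\big)\,j_t'A_m(j_t')\ge\frac m2(1-e^{-Lt})A_m(j_t).$$
The functions $1-e^{-Lt}$ and $A_m(j_t)$ are both nondecreasing in $t$. Their covariance under the density $\beta e^{-\beta t}$ is therefore nonnegative. Their means are $L/(\beta+L)$ and $\rho_m$, so
$$\beta\{W(\delta)-W(\alpha)\}\ge\frac{(\delta-\alpha)\,m\,\rho_m}{16(\beta+L)}.\tag{A.9}$$

**The testing bound.** We finish with Assouad's argument (see Tsybakov, 2009, Chapter 2). Suppose that $\omega$ and $\omega'$ differ in one coordinate. The Kullback–Leibler divergence between the two laws of the sample is
$$\frac{n\delta}{d}\log\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}{d}=\frac{16s^2n}{m^2d}\le128s^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the uniform prior on $\omega$, any estimator therefore has $\Pr(\tilde\theta_i\ne\omega_i)\ge1/4$ for each $i$. At $\theta=\tilde\theta$,
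$$\delta-\alpha=\frac{2\delta}{d}\sum_i\mathbb I\{\tilde\theta_i\ne\omega_i\},$$
which has expectation at least $\delta/2=s/m$. Substituting in (A.9) proves the theorem with $c=s/16$. $\square$

**Remark 1.** For a single forecast $\xi_0$, take instead $\tau(\zeta)=\max\{0,-\log|\zeta-\xi_0|\}$ and $\nu\equiv1$ in Lemma 4. Inequality (A.6) still holds, and so do parts (a) and (b). The environment and the policy class no longer depend on $n$. We have $J_t(\zeta)=e^t-1$ whenever $|\zeta-\xi_0|\le1/m$ and $t\le\log m$. The argument for (A.8) and the testing bound then give worst-case expected regret at least
$$\frac{s}{8Lm}\int_0^{(\log m)/L}e^{-\beta t}(e^{Lt}-1)\,dt.$$
For fixed $\beta$, this has the order stated in Corollary 3 with $Q=1$.

### A.4. Proof of Corollary 2

Substituting $u=e^{-Lt}$ in (4.1) gives
$$m\rho_m=\gamma\int_0^1u^{\gamma-1}\,mA_m(\lceil mu\rceil)\,du.$$
Fix $u\in(0,1)$ and let $j=\lceil mu\rceil$.

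The union of the $j$ heaviest cells has measure $j/m\ge u$. It can be split into at most $2j/(mu)$ sets of measure at most $u$. Hence $mA_m(j)\le2\Omega(u)/u$, and so $m\rho_m\le2\gamma S$.

Conversely, let $B$ be compact with $|B|\le u/2$. For large $m$, the cells that meet $B$ have total length at most $u$, so $jA_m(j)\ge P(B)$. Since $j/m\to u$, inner regularity of $P$ gives
$$\liminf_{m\to\infty}mA_m(\lceil mu\rceil)\ge\frac{\Omega(u/2)}{u}\ge\frac{\Omega(u)}{2u}.$$
By Fatou's lemma, $\liminf_mm\rho_m\ge\gamma S/2$. Thus $m\rho_m$ is bounded if $S<\infty$, and tends to infinity otherwise. Theorems 1 and 2 complete the proof. $\square$

### A.5. Proof of Corollary 3

Since $Q\le m$, the atoms lie in distinct cells. So $A_m(j)=1/\max\{j,Q\}$. It follows that $\rho_m$ lies between $\psi(Q/m)/(2Q)$ and $\psi(Q/m)/Q$, where for $0<x\le1$,
$$\psi(x)=\int_0^\infty\beta e^{-\beta t}\min\{1,xe^{Lt}\}\,dt=\begin{cases}\dfrac{x^\gamma-\gamma x}{1-\gamma}&\gamma\ne1,\\[8pt] x\{1+\log(1/x)\}&\gamma=1.\end{cases}$$
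This is of order $x$ for $\gamma>1$ and of order $x^\gamma$ for $\gamma<1$. Theorems 1 and 2 give the stated rates.

For $Q=1$ we may take $\Xi$ to be a single point. Then Assumption 3(i) is vacuous, and $P_{j_t+1}=0$ gives $\rho_m^+=\rho_m$. $\square$

### A.6. Proof of Theorem 3

Work on the event $M\Delta_n\le\epsilon$. The population $0$-path is a sample $\epsilon$-path, and every sample $\epsilon$-path is a population $2\epsilon$-path. As in Section A.2, the sample and population values of any such path differ by at most $C\epsilon/\beta$. This comparison uses only Assumption 1(i). Hence, for all $\theta$ and $\xi$,
$$h_\theta(\xi)-\mathcal D_\theta(2\epsilon;\xi)-C\epsilon/\beta\ \le\ \underline h_\theta(\xi)\ \le\ h_\theta(\xi)+C\epsilon/\beta.$$
Use the right inequality at $\check\theta$, then the definition of $\check\theta$, and then the left inequality at $\theta^*$. This gives
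$$W_{\theta^*}-W_{\check\theta}\le\sum_{k:P_k>0}P_k\sup_{\xi\in B_k\cap\Xi}\mathcal D_{\theta^*}(2\epsilon;\xi)+2C\epsilon/\beta.$$
Since $2\epsilon\le1/M$, Lemma 3 applies at $\theta^*$. Together with $\epsilon\le m\epsilon\rho_m$, it yields the result. $\square$
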